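# Root-$n$ Causal Effect Estimation Is Equivalent to Finding Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing methods search for covariate functions that differ between treatment arms and reweight until the differences disappear. For forests this search is expensive, and one might hope that outcome guidance, or a different estimator, could avoid it. We show that it cannot be avoided. Fix any outcome class closed under shrinkage, restrict the propensity score only by overlap, and measure cost by circuit size. The average treatment effect can be estimated consistently at polynomial cost if and only if the class can be learned by regression. It can be estimated at the root-$n$ rate, uniformly over the number of strata, if and only if imbalance in the class can be found at polynomial cost, which is weak agnostic learning. Any estimator that reduces first-order bias by a polynomial factor yields a search routine, and weight feedback turns that routine into an asymptotically normal estimator. The general equivalence allows extra records without outcomes. None are needed for forests of boundedly many rules that can be fitted at the parametric rate. When each of $S$ strata has a single-leaf outcome regression in $p$ covariates, exhaustive balancing has error $n^{-1/2}+S\log p/n$. If sparse parities are hard to learn, estimators whose cost exponent does not grow with the depth cannot improve on the plug-in rate $(S\log p/n)^{1/2}$.

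## 1. Introduction

A regression adjustment passes its error on to the estimated average treatment effect (ATE). Balancing weights remove that error to first order, and they need no model for treatment assignment. This is known for sparse linear outcome models (Athey, Imbens and Wager, 2018), convex classes (Hirshberg and Wager, 2021) and general classes (Gu et al., 2026; Gu, 2026). Each of these methods maximizes imbalance over a class of functions. For linear models the maximization is easy. For trees it is a combinatorial search, and the statistical theory does not say whether the search is necessary.

The Balance-Guided Forest (BGF) of Yi and Bradic (2026) searches greedily. It multiplies the imbalance left by the current weights by a fitted outcome contrast, and it recalibrates after every tree. Its authors observe that stumps miss pure interactions, and they suggest recalibrating during tree growth. Their design raises a general question. *Can outcome data replace the search for imbalance?* An outcome regression that is easy to learn points to the functions that matter, so one might expect it to make the relevant imbalance easy to find.

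We answer this question for every outcome class $\mathcal F$ that is closed under shrinkage.

| Goal at polynomial cost | Attainable exactly when |
|---|---|
| Consistent ATE estimation | Well-specified regression over $\mathcal F$ has polynomial cost |
| Root-$n$ ATE estimation, uniformly over the number of strata | Finding imbalance in $\mathcal F$, without outcomes, has polynomial cost |

The necessity statements cover all estimators, whether or not they use weights. To prove them, we freeze every record except the covariates of one control unit. The estimate is then a function of those covariates. If the estimator corrects for confounding, this function must be imbalanced. The outcome signals that matter at the root-$n$ scale are so weak that the outcomes can then be replaced by coin flips. What remains is a search routine that never sees an outcome. Weight feedback is therefore a complete method: if any affordable estimator is root-$n$ consistent, so is one built by feedback.

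The passage from search to weights is a form of boosting (Trevisan, Tulsiani and Vadhan, 2009; Zhao, 2019; Gopalan et al., 2022). Hébert-Johnson et al. (2018) relate agnostic learning to the construction of multicalibrated predictors. An ATE estimator returns only one number and has access to outcomes, so the converse needs a different argument. Ours builds on the hybrid argument of Yao (1982), which Vadhan (2017) and Kothari and Livni (2018) used to turn refutation algorithms into learners. The structure-agnostic lower bounds of Balakrishnan, Kennedy and Wasserman (2023) restrict information rather than computation. Computational barriers are known for greedy regression trees (Tan, Klusowski and Balasubramanian, 2024) and for causal effects under interference (Bhattacharya and Sen, 2025). Golowich, Moitra and Rohatgi (2024) separate reinforcement learning from regression. We know of no earlier characterization of the outcome classes that permit root-$n$ ATE estimation at polynomial cost.

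The equivalences use no hardness assumption. We use one only in the last result, which gives the exact rate available to affordable estimators when the outcome regression is a single leaf.

## 2. Balancing Bias under a Computational Budget

### 2.1. The role of the outcome class

A record is $(J,X,A,Y)$. The stratum $J$ is uniform on $[S]$, the covariates are $X\in\{-1,1\}^p$ with $p\ge2$, and the treatment is $A\in\{0,1\}$. The outcome $Y\in[-1,1]$ is recorded to $p$ binary places. Strata may be sites or the cells at the top of a tree, and $S=1$ is the usual setting.

In stratum $j$, let $Q_j$ be the law of $X$, let $e_{aj}(x)$ be the probability of arm $a$, and let $\mu_{aj}(x)$ be its outcome regression. Write $Qf=\int f\,dQ$ and $\|f\|_Q^2=Qf^2$. Under consistency and unconfoundedness, the ATE is
$$\theta=\frac1S\sum_{j=1}^S Q_j(\mu_{1j}-\mu_{0j}).$$

**Assumption 1** (Outcome class and designs). *For each $p$, $\mathcal F_p$ is a nonempty class of functions $\{-1,1\}^p\to[-1,1]$, and $cf\in\mathcal F_p$ whenever $f\in\mathcal F_p$ and $|c|\le1$. For each $\kappa\ge1$, $\mathcal Q_{p,\kappa}$ is a family of covariate laws. If $Q\in\mathcal Q_{p,\kappa}$ and $1/3\le dQ'/dQ\le3$, then $Q'\in\mathcal Q_{p,3\kappa}$.*

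This assumption holds throughout. The family may contain all laws. It may also consist of the *near-uniform* laws, whose densities relative to the uniform law lie in $[1/\kappa,\kappa]$. The model $\mathcal P(p,S,\kappa)$ requires
$$Q_j\in\mathcal Q_{p,\kappa},\qquad \mu_{aj}\in\mathcal F_p,\qquad 1/4\le e_{aj}\le3/4 .$$
The propensity score is otherwise arbitrary.

Fix a stratum and an arm, and suppress the stratum index. A weight function $w$ with values in $[0,4]$ leaves the imbalance
$$\delta_w(h)=Q\{(1-e_aw)h\}.$$
Given weights $w_{aj}$ and fits $\widehat\mu_{aj}$ bounded by one, the augmented estimator (Robins, Rotnitzky and Zhao, 1994) on an independent analysis sample $\mathcal D_A$ of size $n_A$ is
$$\widehat\theta=\frac1{n_A}\sum_{i\in\mathcal D_A}\Big[(\widehat\mu_{1J_i}-\widehat\mu_{0J_i})(X_i)+(2A_i-1)\,w_{A_iJ_i}(X_i)\{Y_i-\widehat\mu_{A_iJ_i}(X_i)\}\Big].\tag{1}$$
Its summands are bounded by $10$. Given the weights and fits, its bias is
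$$D=\frac1S\sum_{j=1}^S\big\{\delta_{w_{1j}}(\widehat\mu_{1j}-\mu_{1j})-\delta_{w_{0j}}(\widehat\mu_{0j}-\mu_{0j})\big\}.\tag{2}$$
Each stratum supplies about $n/S$ outcomes, so even a parametric fit has error of order $(S/n)^{1/2}$. We call this the first-order scale. Balancing aims to make $D$ much smaller.

### 2.2. Prediction and search

Procedures are randomized Boolean circuits. Their *cost* is their size, including input bits. Every polynomial-time algorithm has polynomial cost. Arithmetic is carried out to polynomially many bits, and we ignore exponentially small rounding errors. A *feature* is a deterministic circuit with values in $[-1,1]$. It need not belong to $\mathcal F_p$. Each property below is required for every fixed $\kappa$. Polynomials may depend on $\kappa$ and on the families in Assumption 1.

An *estimator with $n$ outcomes* receives $n$ independent records and returns a number in $[-16,16]$. It may also receive independent *auxiliary records* $(J,X,A)$, which count toward its cost. Its bias on a model is $\sup_P|\mathbb E_P\widehat\theta-\theta(P)|$.

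**Definition 1** (Learning). The class $\mathcal F$ is *learnable* if, for all $p$ and $\varepsilon\in(0,1)$, a circuit of cost $\mathrm{poly}(p/\varepsilon)$ does the following. From independent copies of $(X,Y)$ with $X\sim Q\in\mathcal Q_{p,\kappa}$ and regression function $\mu\in\mathcal F_p$, it returns a feature $v$ with $\mathbb E\|v-\mu\|_Q^2\le\varepsilon$.

An *instance* $I$ is the law of a pair $(X,\sigma)$ with $\sigma\in\{-1,1\}$. Write
$$I[h]=\operatorname{Cov}_I\{h(X),\sigma\}.$$
If $\sigma=2A-1$, then $I[h]$ is $2\Pr(A=0)\Pr(A=1)$ times the difference between the arm means of $h$.

**Definition 2** (Search). A *search routine* at level $\gamma$ with advantage $\alpha$ receives independent draws from an instance whose covariate law is in $\mathcal Q_{p,\kappa}$. If $|I[f]|\ge\gamma$ for some $f\in\mathcal F_p$, it returns, with probability at least $2/3$, a feature $h$ with $|I[h]|\ge\alpha$. The class $\mathcal F$ is *searchable* if for all $p$ and $\gamma\in(0,1]$ there is a routine whose cost and inverse advantage are $\mathrm{poly}(p/\gamma)$.

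Search places no restriction on the conditional law of $\sigma$. Apart from centering, it is weak agnostic learning. For Boolean classes that contain the constants and are closed under negation, this is polynomially equivalent to agnostic learning in the sense of Kearns, Schapire and Sellie (1994); see Kalai and Kanade (2009) and Feldman (2010).

## 3. Passing between Search and Estimation

We first describe how feedback turns a search routine into weights. We then show how an arbitrary estimator produces an imbalanced feature.

### 3.1. Weight feedback

One loop serves both balancing and regression. Let $0\le e\le1$, and let $v^\star$ take values in a known interval $\mathcal V\subset[-4,4]$ containing zero. Suppose that, for any circuit $v$ with values in $\mathcal V$, we can draw $(X,R_v)$ with
$$X\sim Q,\qquad |R_v|\le4,\qquad \mathbb E(R_v\mid X)=e(X)\{v^\star(X)-v(X)\}.$$
For balancing, take $e=e_a$, $v^\star=1/e_a$, $\mathcal V=[0,4]$ and $R_v=1-\mathbf 1\{A=a\}v(X)$. For regression, take $e=1$, $v^\star=\mu$, $\mathcal V=[-1,1]$ and $R_v=Y-v(X)$.

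Put $\delta_v(h)=\mathbb E\{R_vh(X)\}$, which agrees with the earlier notation for weights. Let $I_v$ be the instance obtained by drawing a sign $\sigma$ with conditional mean $R_v/4$. Then
$$4I_v[h]=\delta_v(h)-\delta_v(1)\,Qh.\tag{3}$$

**Algorithm 1** (Feedback with step size $\tau$). Start from $v=0$. Repeat the following at most $16/\tau^2+1$ times, with fresh draws each time.

1. Run the search routine repeatedly on $I_v$. Keep the output $h$ with the largest estimated $|I_v[h]|$.
2. Estimate $\delta_v(g)$ to within $\tau$ for each $g\in\{\pm h,\pm1,\pm v/4\}$.
3. If every estimate is below $2\tau$, return $v$. Otherwise take the $g$ with the largest estimate and set $v\leftarrow\operatorname{clip}_{\mathcal V}(v+\tau g)$.

If the rounds run out, return the current $v$.

**Lemma 1** (Feedback). *Let $\mathcal G$ be a set of functions bounded by one. Suppose a routine returns, with probability at least $2/3$, a feature $h$ with $|I_v[h]|\ge\alpha$ whenever some $f\in\mathcal G$ has $|I_v[f]|\ge\gamma/8$. With a suitable $\tau$ and $\mathrm{poly}(1/\gamma,1/\alpha)$ calls and draws, Algorithm 1 returns $v$ such that, with probability at least $1-\gamma$,*
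$$|\delta_v(f)|\le\gamma\quad\text{for all } f\in\mathcal G\cup\{1,v\}.$$

This is the usual potential argument for boosting. As in BGF, the current weights determine the next feature. We use a clipped gradient step where BGF solves a joint calibration problem.

### 3.2. What an estimator reveals about imbalance

Take instances $I_1,\dots,I_S$ with covariate laws $Q_j\in\mathcal Q_{p,\kappa}$, and take $f_1,\dots,f_S\in\mathcal F_p$. Define
$$h_j(x)=\mathbb E_{I_j}(\sigma\mid X=x)-\mathbb E_{I_j}\sigma .$$
Then $Q_jh_j=0$, $|h_j|\le2$ and $I_j[g]=Q_j(gh_j)$.

For $t\in\{0,1\}$, define a law $P^t$ for one record. Draw $J$ uniformly and let $A$ be a fair coin. In stratum $j$:

- a treated unit has $X\sim Q_j$ and an outcome with regression $f_j$, whose conditional law does not depend on $t$;
- a control unit has $X\sim(1+th_j/4)Q_j$ and an outcome that is a fair sign.

The two laws differ only in the covariates of the controls. Those covariates can be simulated from two draws $(X,\sigma)$ and $(X',\sigma')$ of $I_j$. Return $X$ with probability $1/2+t(\sigma-\sigma')/8$, and otherwise return $X'$.

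Suppose an estimator reads $M$ records in total. Draw $i\in[M]$ and $j\in[S]$ uniformly. Draw the records before position $i$ from $P^1$ and those after it from $P^0$. Also draw a fair sign $y$ and the estimator's random bits. Call this collection the *context* $Z$, and define the feature
$$g_Z(x)=\tfrac1{16}\,\widehat\theta\big(\text{the context } Z,\text{ with record } i \text{ equal to }(j,x,0,y)\big).\tag{4}$$
Outcomes in auxiliary positions are discarded.

**Lemma 2** (Feature extraction). *If the estimator has bias at most $b$ on $\mathcal P(p,S,3\kappa)$, and $I_l[f_l]\ge32b$ for every $l$, then*
$$\mathbb E\,I_j[g_Z]\ge b/M .$$

Thus every accurate estimator contains an outcome-guided method for proposing imbalanced features. The next section determines when the guidance can be removed.

## 4. Theory

We consider four questions. What does consistency require? What does the root-$n$ rate require? When are auxiliary records unnecessary? How large is the loss when search is unaffordable? All proofs are in Appendix A.

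### 4.1. Consistency and regression

**Theorem 1** (Consistency). *The class $\mathcal F$ is learnable if and only if, for all $p$ and $\varepsilon\in(0,1)$, some estimator of cost $\mathrm{poly}(p/\varepsilon)$ satisfies $\mathbb E|\widehat\theta-\theta|\le\varepsilon$ on $\mathcal P(p,1,\kappa)$.*

Without a propensity model, estimating the single number $\theta$ is therefore as hard, up to a polynomial, as learning the whole regression function.

### 4.2. Root-$n$ estimation and search

Building the context in Lemma 2 requires outcomes generated from the unknown function $f_j$. The next theorem bounds the cost of doing without them.

**Theorem 2** (An estimator contains a search routine). *Let $0<\gamma\le1$ and $0<b\le\gamma/32$. Suppose an estimator with $n$ outcomes and cost $T$ has bias at most $b$ on $\mathcal P(p,S,3\kappa)$. Put*
$$L=\frac{nb^2}{S\gamma^2}.$$
*Then there is a search routine at level $\gamma$ for $\mathcal Q_{p,\kappa}$ whose cost and inverse advantage are at most $(Te^L/b)^K$, where $K$ is an absolute constant.*

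An outcome signal of amplitude $b/\gamma$ can create bias of order $b$. The outcomes in one stratum carry at most about $L$ nats of information about such a signal. Guidance can therefore save at most a factor $e^{O(L)}$, beyond the polynomial overhead of the reduction.

**Theorem 3** (Main equivalence). *The following are equivalent.*

*(a) The class $\mathcal F$ is searchable.*

*(b) For all $p$ and $\gamma\in(0,1]$, a circuit of cost $\mathrm{poly}(p/\gamma)$ takes independent pairs $(X,A)$ from any stratum of the model and returns, for a given arm, weights $w$ with values in $[0,4]$ such that $\sup_{f\in\mathcal F_p}|\delta_w(f)|\le\gamma$ with probability at least $1-\gamma$.*

*(c) There is a constant $C$ such that, for all $p$ and $S\le n$, some estimator with $n$ outcomes and cost $\mathrm{poly}(pn)$ satisfies $\mathbb E(\widehat\theta-\theta)^2\le C/n$ on $\mathcal P(p,S,\kappa)$.*

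*(d) For all $p$ and $\beta\in(0,1)$, there are $S\le n$ and an estimator with $n$ outcomes and cost $\mathrm{poly}(p/\beta)$ whose bias on $\mathcal P(p,S,\kappa)$ is at most $\beta(S/n)^{1/2}$.*

Condition (d) asks only for a polynomial gain over the first-order scale. It holds if, for some $\varepsilon>0$ and all $n\ge\mathrm{poly}(pS)$, estimators of polynomial cost have bias at most $\mathrm{poly}(p)S^{1/2-\varepsilon}n^{-1/2}$. It also holds if they have bias at most $\mathrm{poly}(p)n^{-1/2-\varepsilon}$ in the unstratified model. Either gain already implies that balancing weights can be computed without outcomes.

**Remark 1** (Guarantees in probability). Suppose $|\widehat\theta-\theta|\le b$ with probability at least $2/3$. The median of $O(\log(1/b))$ independent copies has bias at most $2b$. The logarithm can be absorbed in (d), so the equivalence also covers confidence intervals of length $O(n^{-1/2})$ that are valid uniformly over $S$.

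**Remark 2** (Algorithms and circuits). Only one step uses the nonuniformity of circuits. When $S>1$, the routine in Theorem 2 stores records for the other strata. When $S=1$, the reduction is an ordinary randomized algorithm that calls the estimator.

**Example 1** (One subgroup). A *literal* is a condition $x_l=1$ or $x_l=-1$. A *leaf of depth $k$* is a nonempty set defined by $k$ literals. Let $\mathcal F_p$ consist of the functions $c\mathbf 1_R$ with $|c|\le1$ and $R$ a leaf of any depth, and allow all covariate laws. Suppose $\{\sigma=1\}$ is a union of $t$ leaves and has probability $\pi$. One of these leaves has $I[\mathbf 1_R]\ge2\pi(1-\pi)/t$. Hence a constant or the output of a search routine weakly predicts $\sigma$ under every law. By boosting (Schapire, 1990), condition (d) would give polynomial-size circuits for learning disjunctive normal forms, a long-standing open problem. This use of agnostic learning is due to Kearns, Schapire and Sellie (1994).

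### 4.3. Inference without auxiliary records

The estimator in Theorem 3(c) may use polynomially many auxiliary records. An accurate regression removes this need, because (2) then requires only modest balance.

**Assumption 2** (Parametric prediction). *For each $\kappa$ there is $K$ with the following property. From $m\ge3$ observations as in Definition 1, a circuit of cost $(pm)^K$ returns a feature $\widehat\mu\in\mathcal F_p$ with $\mathbb E\|\widehat\mu-\mu\|_Q^2\le(p\log m)^K/m$.*

**Assumption 3** (Stable differences). *For each $\kappa$ there is $K$ with the following property. If $Q\in\mathcal Q_{p,\kappa}$, $|\rho|\le2$ and $\sup_{f\in\mathcal F_p}|Q(\rho f)|\le\gamma\le1$, then*
$$|Q\{\rho(f-f')\}|\le p^K\sqrt\gamma\,\|f-f'\|_Q\quad\text{for all } f,f'\in\mathcal F_p .$$

**Proposition 1** (Forests have stable differences). *Assumption 3 holds in each of the following cases.*

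*(i) The covariate laws are arbitrary, $\mathcal R_p$ is any family of sets, and $s$ is fixed. The class $\mathcal F_p$ consists of all functions $c_0+\sum_{l\le s}c_l\mathbf 1_{R_l}$ with $R_l\in\mathcal R_p$ that are bounded by one.*

*(ii) The covariate laws are near-uniform. Each member of $\mathcal F_p$ is a linear combination of at most $p$ indicators of leaves of depth at most $\log_2p$, and $\mathcal F_p$ contains all such indicators.*

**Theorem 4** (One sample suffices). *Under Assumptions 2 and 3, conditions (a)–(d) are also equivalent to the following.*

*(e) There are constants $C,K$ such that, whenever $n\ge(pS)^K$, some estimator with $n$ outcomes, no auxiliary records and cost $\mathrm{poly}(n)$ satisfies $\mathbb E(\widehat\theta-\theta)^2\le C/n$ on $\mathcal P(p,S,\kappa)$.*

**Proposition 2** (Inference). *If $\mathcal F$ is searchable, the estimators in (c) and, under Assumptions 2 and 3, in (e) can be taken to have the form (1), with weights from Algorithm 1 and $n_A/n\to1$. Let $\widehat V$ be the sample variance of the summands. If $\operatorname{Var}(Y\mid J,X,A)\ge v_0>0$, then*
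$$(n_A/\widehat V)^{1/2}(\widehat\theta-\theta)\rightsquigarrow N(0,1)$$
*as $n\to\infty$, uniformly over the allowed $p$, $S$ and laws. In (e), if the outcome variance is constant within each arm and stratum, then $\widehat V$ exceeds the efficiency bound of Hahn (1998) by at most $o_P(1)$.*

For these classes there is no intermediate regime. Either feedback gives root-$n$ normal inference at polynomial cost, or no estimator of polynomial cost gains a polynomial factor over the first-order scale.

### 4.4. The exact rate for a single leaf

Let $\mathcal L_k$ consist of the functions $c_0+c\mathbf 1_R$ bounded by one, where $R$ is a leaf of depth at most $k$. Covariate laws are near-uniform in this subsection.

Marginal outcome contrasts suffice to fit this class. For each literal, compute the mean outcome among observations that violate it, as in the peeling rule of Friedman and Fisher (1999). Sort the literals by these means. Form $2k$ candidate sets from the first $l$ and the last $l$ literals, for $1\le l\le k$. Return the best least-squares fit that is constant on one candidate and on its complement.

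**Lemma 3** (Greedy prediction). *Let $1\le k\le\log_2p$ and $\mu\in\mathcal L_k$. With $m\ge3$ observations, this fit has cost $(pm)^K$ and satisfies*
$$\mathbb E\|\widehat\mu-\mu\|_\infty^2\le Kk(4^k\kappa)^6\,\frac{\log(pm)}m,$$
*where $K$ is an absolute constant.*

In particular, Assumptions 2 and 3 hold for $k=\lfloor\log_2p\rfloor$.

For $\Gamma\subset[p]$, let $I_\Gamma$ be the instance with uniform $X$ and $\mathbb E(\sigma\mid X)=\frac12\prod_{l\in\Gamma}X_l$.

**Assumption 4** (Sparse parity with noise). *There is $c_*>0$ such that the following holds for every sufficiently large $k$ and all sufficiently large $p$. No circuit of cost $p^{c_*k}$ accepts samples from every $I_\Gamma$ with $|\Gamma|=k$ with probability at least $3/5$, while accepting uniformly random samples with probability at most $2/5$.*

This is the circuit form of a standard conjecture. Known algorithms need time $p^{\Omega(k)}$; see Valiant (2015).

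**Theorem 5** (Plug-in is computationally optimal). *Consider $\mathcal P(p,S,3)$ with $\mathcal F_p=\mathcal L_k$. Let $n\le p$ and $r=(S\log p/n)^{1/2}\le1$. There is an absolute constant $K_0$, and there are constants $K_k$, such that the following hold for fixed $k$ and all large $p$.*

*(i) A plug-in estimator of cost at most $p^{K_0}$ has $\mathbb E|\widehat\theta-\theta|\le K_kr$.*

*(ii) A balancing estimator of cost at most $p^{K_0k}$ has $\mathbb E|\widehat\theta-\theta|\le K_k(n^{-1/2}+r^2)$.*

*(iii) Under Assumption 4, there are $c_1>0$ and $k_0$ such that, for $k\ge k_0$, every estimator of cost at most $p^{c_1k}$ has bias greater than $2^{-k-6}r$.*

*Parts (i) and (ii) use no auxiliary records. Part (iii) allows them.*

Under Assumption 4, the minimax mean absolute error at any budget between $p^{K_0}$ and $p^{c_1k}$ is thus of order $r$, including the logarithm. With $p=n$ and $S\asymp n^{1/4}$, it is $n^{-3/8}(\log n)^{1/2}$, while exhaustive balancing attains $n^{-1/2}$. Even with $S=1$, the root-$n$ rate is lost.

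## 5. Discussion

In the stress test of Yi and Bradic (2026), the outcome is a pure interaction, so it gives stumps no guidance. Theorem 5 exhibits a more persistent obstacle. There, every relevant coordinate has a marginal outcome contrast, and greedy fitting predicts at the parametric rate up to a logarithm. The bias comes from leaves whose signal is just too weak to detect. They can be located only through their imbalance. Under Assumption 4, no splitting score and no schedule of weight refits can remove this bias within the stated budget.

The results concern the worst case over propensity scores. If the propensity score is itself easy to learn, double machine learning applies (Chernozhukov et al., 2018), and the search problem is restricted accordingly. Our reduction also uses heterogeneous effects, so it does not settle the constant-effect model. Two further questions remain open: whether Theorem 2 has a uniform version for $S>1$, and what characterizes condition (e) without Assumptions 2 and 3.

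## Appendix A. Proofs for Sections 3 and 4

The constant $K$ may change between occurrences. We use two elementary facts.

*Amplification.* Given two draws from $I$, the statistic
$$\widehat I[g]=\tfrac12\{g(X)-g(X')\}(\sigma-\sigma')\tag{5}$$
is unbiased for $I[g]$ and is bounded by $2$. Suppose a sampler returns a feature with $\mathbb E\,I[g]^2\ge\eta$. Since $|I[g]|\le1$, we have $\Pr(I[g]^2\ge\eta/2)\ge\eta/2$. Run the sampler $O\{\eta^{-1}\log(2/\varepsilon)\}$ times. Estimate each imbalance to within $\sqrt\eta/8$ by averaging (5) on fresh draws, and keep the largest in absolute value. By Hoeffding's inequality, polynomially many draws in $1/\eta$ and $\log(2/\varepsilon)$ ensure that the result has $|I[g]|\ge\sqrt\eta/4$ with probability at least $1-\varepsilon$.

*Bounded coefficients.* For each $d$ there is $K_d$ with the following property. For every zero–one matrix $B$ with $d$ columns and distinct rows, and every $c\in\mathbb R^d$, there is $c'$ with
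$$Bc'=Bc,\qquad \|c'\|_1\le K_d\|Bc\|_\infty.\tag{6}$$
Indeed, take $c'=B^+Bc$, where $B^+$ is the pseudoinverse. There are only finitely many such matrices.

### A.1. Proof of Lemma 1

Let $\tau$ be a power of two between $\min(\gamma,\alpha)/24$ and $\min(\gamma,\alpha)/12$. By amplification and a union bound over rounds, the following hold in every round with probability at least $1-\gamma$. All estimates in Step 2 are accurate to $\tau$. Moreover, if some $f\in\mathcal G$ has $|I_v[f]|\ge\gamma/8$, then Step 1 returns $h$ with $|I_v[h]|\ge\alpha/5$. We work on this event.

Define $\Phi(v)=Q\{e(v-v^\star)^2\}$, so that $\Phi(0)\le16$. An update uses a feature with $\delta_v(g)\ge\tau$. Hence
$$\Phi(v+\tau g)=\Phi(v)-2\tau\delta_v(g)+\tau^2Q(eg^2)\le\Phi(v)-\tau^2 .$$
Clipping cannot increase $\Phi$, because $v^\star$ takes values in $\mathcal V$. There are thus at most $16/\tau^2$ updates, and the algorithm stops in Step 3.

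At that point $|\delta_v(h)|$, $|\delta_v(1)|$ and $|\delta_v(v/4)|$ are all below $3\tau\le\gamma/4$. This proves the claim for $1$ and $v$. Suppose that $|\delta_v(f)|>\gamma$ for some $f\in\mathcal G$. By (3), $|I_v[f]|\ge\gamma/8$. A second use of (3) gives
$$4\alpha/5\le4|I_v[h]|\le|\delta_v(h)|+|\delta_v(1)|<6\tau\le\alpha/2,$$
a contradiction. ∎

### A.2. Proof of Lemma 2

Under $P^t$, stratum $l$ has covariate law $(1+th_l/8)Q_l\in\mathcal Q_{p,3\kappa}$. Its propensity score is $1/(2+th_l/4)\in[2/5,2/3]$, and its regressions are $f_l$ and $0$. Thus both laws belong to $\mathcal P(p,S,3\kappa)$, and
$$\theta(P^1)-\theta(P^0)=\frac1{8S}\sum_{l=1}^SI_l[f_l]\ge4b .$$

Let $E_i$ be the expectation of $\widehat\theta$ when the first $i$ records come from $P^1$ and the others from $P^0$. The bias bound gives $E_M-E_0\ge2b$.

The experiments defining $E_i$ and $E_{i-1}$ differ only when record $i$ is a control, which has probability $1/2$. In stratum $j$, the two laws of its covariates differ by $(h_j/4)Q_j$. By (4),
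$$E_i-E_{i-1}=\tfrac12\cdot\tfrac14\cdot16\;\mathbb E(I_j[g_Z]\mid i)=2\,\mathbb E(I_j[g_Z]\mid i).$$
Averaging over $i$ proves the lemma. ∎

### A.3. Proof of Theorem 1

Suppose $\mathcal F$ is learnable. The covariate law in either arm has density in $[1/3,3]$ relative to $Q$. Apply the learner for $3\kappa$ in each arm with accuracy $\varepsilon^2/K$. Average the difference of the fits over $K/\varepsilon^2$ fresh covariates. For large $K$, the mean absolute error is at most $\varepsilon$.

Conversely, suppose the estimators exist, and take regression data with regression function $\mu\in\mathcal F_p$. Use the regression version of Lemma 1 with $\mathcal G=\{\mu\}$ and $\gamma=\varepsilon/6$. To build the required routine, take an estimator with error at most $b=\gamma/256$ on $\mathcal P(p,1,3\kappa)$.

If $I_v[\mu]\ge\gamma/8=32b$, Lemma 2 applies with $S=1$ and $f_1=\mu$. Its context can be simulated: treated records are fresh pairs $(X,Y)$, and control covariates are generated from $I_v$. Hence we can sample a feature with $\mathbb E\,I_v[g_Z]^2\ge(b/M)^2$. If $I_v[\mu]\le-\gamma/8$, the same holds after replacing $\sigma$ by $-\sigma$. Choosing the sign at random and amplifying gives a routine with polynomial cost and inverse advantage.

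By Lemma 1, with probability at least $1-\gamma$,
$$\|\mu-v\|_Q^2=\delta_v(\mu)-\delta_v(v)\le2\gamma .$$
The squared error never exceeds $4$, so its expectation is at most $6\gamma=\varepsilon$. ∎

### A.4. Proof of Theorem 2

Let $\mathcal I$ be the set of instances with covariate law in $\mathcal Q_{p,\kappa}$ for which some $f\in\mathcal F_p$ has $|I[f]|\ge\gamma$. We may assume that $\mathcal I$ is nonempty. For each $I\in\mathcal I$, use the symmetry of $\mathcal F_p$ to fix $f_I$ with $I[f_I]\ge\gamma$. Put
$$c=32b/\gamma\le1,\qquad \eta=(b/M)^2e^{-512L}.$$

*Step 1: replace the outcomes in one stratum by coin flips.* Let $\Pi$ be a finitely supported distribution on $\mathcal I$. Draw $I_1,\dots,I_S$ independently from $\Pi$. Apply Lemma 2 with $f_l=cf_{I_l}$ and outcomes in $\{-1,1\}$. Averaging over the instances gives $\mathbb E\,I_j[g_Z]\ge b/M$.

Let $\mathbb E_0$ refer to the same experiment, except that all outcomes in the selected stratum $j$ are fair signs. The likelihood ratio of the original experiment to this one is
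$$\Lambda=\prod_{l}\big[1+\mathbf 1\{J_l=j,\,A_l=1\}\,Y_l\,cf_{I_j}(X_l)\big].$$
The product runs over the at most $n$ records $l\ne i$ that carry an outcome. Given $i$, $j$ and the instances, its factors are independent. Each has second moment at most $1+c^2/(2S)$ under $\mathbb E_0$. Therefore
$$\mathbb E_0\Lambda^2\le\exp\{nc^2/(2S)\}=e^{512L}.$$
By Cauchy–Schwarz,
$$(b/M)^2\le\{\mathbb E_0(\Lambda\,I_j[g_Z])\}^2\le e^{512L}\,\mathbb E_0I_j[g_Z]^2 .$$
Thus
$$\mathbb E_0I_j[g_Z]^2\ge\eta.\tag{7}$$
A similar change of measure appears in Dodis and Yu (2013).

*Step 2: choose data for the other strata that work for every instance.* Let $\omega$ consist of $i$, $j$, the stratum labels of the other records, and all records outside stratum $j$. It ranges over a finite set $\Omega$.

Under $\mathbb E_0$, the remainder of the context can be generated from $\omega$, fair bits and $2M$ draws from $I_j$. This requires no knowledge of $f_{I_j}$. For any $\omega\in\Omega$ and $I\in\mathcal I$, let $u(\omega,I)$ be the expectation of $I[g_Z]^2$ when the remainder is generated in this way from $I$.

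In Step 1, $I_j$ has law $\Pi$ and is independent of $\omega$. Hence (7) implies
$$\max_{\omega\in\Omega}\ \mathbb E_{I\sim\Pi}\,u(\omega,I)\ge\eta\qquad\text{for every finitely supported }\Pi .$$
The convex hull of the vectors $u(\cdot,I)\in\mathbb R^\Omega$ is therefore disjoint from the open convex set $\{z:z_\omega<\eta\text{ for all }\omega\}$. Separate the two sets by a hyperplane. The second set is unbounded below in every coordinate, so the normal vector can be taken nonnegative. Normalizing it gives a probability distribution $\lambda$ on $\Omega$ with
$$\mathbb E_{\omega\sim\lambda}\,u(\omega,I)\ge\eta\qquad\text{for every } I\in\mathcal I.\tag{8}$$

*Step 3: replace $\lambda$ by a short list.* We use the sampling argument of Althöfer (1994) and Lipton and Young (1994). The union bound is taken over data strings, since $\mathcal I$ is too large.

Let $\zeta$ consist of $2M+4$ draws from $I$ and the fair bits used above. It has at most $KT$ bits. Define $U(\omega,\zeta)$ by building $g_Z$ from the first $2M$ draws and multiplying two copies of (5) computed from the last four. The function $U$ does not depend on $I$. It satisfies $|U|\le4$ and $\mathbb E_\zeta U(\omega,\zeta)=u(\omega,I)$.

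Draw $\omega_1,\dots,\omega_N$ independently from $\lambda$. For each fixed string $\zeta$, Hoeffding's inequality gives
$$\Pr\Big\{\Big|\frac1N\sum_{l=1}^NU(\omega_l,\zeta)-\mathbb E_{\omega\sim\lambda}U(\omega,\zeta)\Big|>\frac\eta2\Big\}\le2e^{-N\eta^2/128}.$$
There are at most $2^{KT}$ strings. For a power of two $N=O(T/\eta^2)$, some list therefore has deviation at most $\eta/2$ for all of them. Integrating over $\zeta$ and using (8) yields
$$\frac1N\sum_{l=1}^Nu(\omega_l,I)\ge\eta/2\qquad\text{for every } I\in\mathcal I .$$

Store this list in a circuit. The circuit picks an entry uniformly, completes the context from its own draws, and returns $g_Z$. Amplification gives a search routine with cost $\mathrm{poly}(T/\eta)$ and advantage at least $\sqrt\eta/6$. Since $M\le T$, the theorem follows.

When $S=1$, $\omega$ reduces to $i$. Step 1 with $\Pi$ a point mass then shows that a uniform $i$ works for every instance, which justifies Remark 2. ∎

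### A.5. Proof of Theorem 3

*(a) implies (b).* Apply the balancing version of Lemma 1 with $\mathcal G=\mathcal F_p$. Every instance $I_v$ has the covariate law of the stratum, so the search routine applies.

*(b) implies (c).* Put $\gamma=n^{-2}$. Take polynomially many auxiliary records, so that with probability at least $1-n^{-2}$ every stratum has enough for (b). If some stratum does not, set all weights to zero. Otherwise compute weights for each arm and stratum. Use (1) with $\widehat\mu_{aj}=0$ and $n_A=n$.

Each imbalance in (2) is at most $\gamma$ in absolute value when its call succeeds, and at most $2$ always. Jensen's inequality gives $\mathbb ED^2\le Kn^{-2}$. The conditional variance of $\widehat\theta$ is at most $16/n$, which proves (c).

*(c) implies (d).* Take $S=n=\lceil C/\beta^2\rceil$. The bias is at most $(C/n)^{1/2}\le\beta(S/n)^{1/2}$.

*(d) implies (a).* Use (d) for $3\kappa$ with $\beta=\gamma/32$, and put $b=\beta(S/n)^{1/2}$. Then $b\le\gamma/32$ and $L=1/1024$. Also $n\le T=\mathrm{poly}(p/\gamma)$, so $1/b$ is polynomial. Theorem 2 gives (a). ∎

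### A.6. Proof of Proposition 1

Let $g=f-f'$ and $\varepsilon=\|g\|_Q$. We may assume $\gamma>0$.

In case (i), write $g(x)=c^\top z(x)$, where $z(x)\in\{0,1\}^d$ lists the constant and the rule indicators, and $d=2s+1$. Each coordinate of $z$ belongs to $\mathcal F_p$. Call a value of $z(X)$ heavy if it has probability at least $\gamma$. On heavy values, $|g|\le\varepsilon/\sqrt\gamma$.

By (6), there is $g'=c'^\top z$ that agrees with $g$ on the heavy values and has $\|c'\|_1\le K_d\varepsilon/\sqrt\gamma$. If no value is heavy, take $g'=0$. Then $|Q(\rho g')|\le K_d\varepsilon\sqrt\gamma$. The other values have total probability at most $2^d\gamma$, so
$$Q|g-g'|\le\varepsilon(2^d\gamma)^{1/2}+2^d\gamma\,K_d\varepsilon/\sqrt\gamma .$$
Since $|\rho|\le2$, this proves the bound.

In case (ii), expand $g$ in the parity basis. A leaf indicator of depth at most $\log_2p$ has at most $p$ nonzero coefficients, so $g$ has at most $2p^2$. By Parseval's identity, their absolute values sum to at most $(2\kappa)^{1/2}p\,\varepsilon$. Each parity that appears is a signed sum of at most $p$ leaf indicators in $\mathcal F_p$. Hence $|Q(\rho g)|\le(2\kappa)^{1/2}p^2\gamma\varepsilon$. ∎

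### A.7. Proof of Theorem 4

Condition (e) implies (d) on taking $S=\lceil C/\beta^2\rceil$ and $n=\lceil(pS)^K\rceil$ with $K\ge1$. We prove that (a) implies (e).

*Step 1: allocate the records.* Take a nuisance sample $\mathcal D_N$ and a structure sample $\mathcal D_S$, each of size $n_1=\lfloor n/\log n\rfloor$. The remaining records form $\mathcal D_A$. Put $m=\lfloor n_1/(8S)\rfloor$.

By the Chernoff bound, except with probability $3Se^{-m/4}$, each arm of each stratum has at least $m$ records in $\mathcal D_N$, and each stratum has at least $m$ records in $\mathcal D_S$. On the exceptional event, set all fits and weights to zero. Otherwise condition on these counts and fit each $\widehat\mu_{aj}$ from $m$ records of $\mathcal D_N$. Assumption 2 for $3\kappa$ gives
$$\mathbb E\|\widehat\mu_{aj}-\mu_{aj}\|_{Q_j}^2\le3(p\log m)^{K_1}/m .$$

By (a) and Lemma 1, weights with tolerance $\gamma$ cost at most $(p/\gamma)^{K_2}$. Set $\gamma=n^{-1/(4K_2)}$. If $n\ge(pS)^K$ with $K$ large, then $m\ge\sqrt n\ge(p/\gamma)^{K_2}$. The weights can therefore be computed from $\mathcal D_S$.

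*Step 2: bound the bias.* The function $\rho=1-e_{aj}w_{aj}$ is bounded by $2$ and is independent of $\widehat\mu_{aj}$. Apply Assumption 3 when the call to Algorithm 1 succeeds. Apply Cauchy–Schwarz when it fails, which has probability at most $\gamma$. This gives
$$\mathbb E\,\delta_{w_{aj}}(\widehat\mu_{aj}-\mu_{aj})^2\le(p^{K_3}+4)\,\gamma\,\mathbb E\|\widehat\mu_{aj}-\mu_{aj}\|_{Q_j}^2 .$$
By (2) and Jensen's inequality,
$$n\,\mathbb ED^2\le S\gamma(p\log n)^{K_4}+12nSe^{-m/4}.$$
The constants $K_1,\dots,K_4$ do not depend on $K$. For large $K$, the right side is at most $n^{-1/(8K_2)}$. The conditional variance of (1) is at most $100/n_A\le200/n$, which proves (e). ∎

### A.8. Proof of Proposition 2

In both constructions, $n\,\mathbb ED^2\to0$ and $S\gamma\to0$ uniformly. With probability tending to one, all calls to Algorithm 1 therefore succeed.

Condition on successful weights and on the fits. The summands in (1) are then independent, identically distributed and bounded. Since $|\delta_w(1)|\le\gamma$,
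$$Q(e_aw^2)\ge\{Q(e_aw)\}^2\ge(1-\gamma)^2 .$$
Their variance $V$ is thus at least $v_0(1-\gamma)^2$. The Berry–Esseen theorem applies uniformly, and $\widehat V-V=O_P(n^{-1/2})$. Together with $\sqrt n\,D=o_P(1)$, this proves normality.

In (e), the fits are consistent in mean square. Hence
$$V=\operatorname{Var}\{(\mu_{1J}-\mu_{0J})(X)\}+\frac1S\sum_{j,a}\sigma_{aj}^2\,Q_j(e_{aj}w_{aj}^2)+o_P(1),$$
where $\sigma_{aj}^2$ is the outcome variance. The efficiency bound is the same expression with $w_{aj}=1/e_{aj}$ and no remainder. Finally, $|\delta_w(w)|\le\gamma$ and the pointwise inequality $2w-e_aw^2\le1/e_a$ give
$$Q(e_aw^2)=Q(2w-e_aw^2)-2\delta_w(w)\le Q(1/e_a)+2\gamma .\qquad∎$$

### A.9. Proof of Lemma 3

Write $\mu=c_0+c\mathbf 1_R$, taking $c=0$ if $R$ is the whole cube. Then $|c_0|\le1$ and $|c|\le2$. Every leaf of depth at most $2k$ has probability at least $q=4^{-k}/\kappa$. Empty sample means are set to zero.

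Let $P_m$ be the empirical law. By Hoeffding's inequality, with probability at least $1-1/m$,
$$|(P_m-P)\mathbf 1_H|\le\Delta,\qquad|(P_m-P)(Y\mathbf 1_H)|\le\Delta,\qquad \Delta=K\{k\log(pm)/m\}^{1/2},$$
for all leaves $H$ of depth at most $2k$. We show that $\|\widehat\mu-\mu\|_\infty\le K\Delta/q^3$ on this event. The error never exceeds $2$, so this suffices, and we may assume $\Delta\le q/4$.

*Step 1: screening.* Each empirical mean used in the sorting is within $2\Delta/(q-\Delta)\le3\Delta/q$ of its population value. For a literal of $R$, that value is $c_0$. For any other literal, it is $c_0+cu$ with $u\ge q$, because $R$ meets the set of violators in a leaf of depth at most $k+1$.

If $|c|>6\Delta/q^2$, the literals of $R$ therefore come first or last, and $R$ is a candidate. In this case put $\mu^\circ=\mu$. Otherwise put $\mu^\circ=c_0$. In both cases $\mu^\circ$ is available to the least-squares step, and $\|\mu^\circ-\mu\|_\infty\le6\Delta/q^2$.

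*Step 2: least squares.* Let $\widehat R$ be the selected candidate and put $g=\widehat\mu-\mu^\circ$. The set on which $|g|$ is largest contains a leaf of depth at most $2k$. Thus $P_mg^2\ge(q/2)\|g\|_\infty^2$.

By (6), $g$ is a combination of $1$, $\mathbf 1_R$ and $\mathbf 1_{\widehat R}$ with coefficients at most $K\|g\|_\infty$. For each of these three indicators $\mathbf 1_H$, the variable $(Y-\mu)\mathbf 1_H=Y\mathbf 1_H-c_0\mathbf 1_H-c\mathbf 1_{H\cap R}$ has mean zero. Its empirical mean is at most $4\Delta$ in absolute value. The least-squares inequality now gives
$$\frac q2\|g\|_\infty^2\le P_mg^2\le2P_m\{(Y-\mu^\circ)g\}\le K\frac{\Delta}{q^2}\|g\|_\infty .$$
This proves the claim. The cost is that of computing and sorting $2p$ means and comparing $2k$ fits. ∎

### A.10. Proof of Theorem 5

*Step 1: plug-in estimation.* Split the records into two halves. On the first half, fit each $\widehat\mu_{aj}$ from $m=\lfloor n/(20S)\rfloor$ records, using zero if fewer are available. Since $r\le1$, we have $m\ge3$ for large $p$. A given cell is short of records with probability at most $e^{-m/4}$. Because $m\le p$, Lemma 3 with $\kappa=9$ gives
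$$\mathbb E\|\widehat\mu_{aj}-\mu_{aj}\|_\infty\le K_kr.\tag{9}$$
Averaging $\widehat\mu_{1J}-\widehat\mu_{0J}$ over the second half $\mathcal D_A$ proves (i).

*Step 2: exhaustive balancing.* We follow the residual balancing argument of Athey, Imbens and Wager (2018). For each arm and stratum, choose weights $w_i\in[0,4]$ on $\mathcal D_A$ to minimize
$$\max_R\Big|\sum_{i\in\mathcal D_A:\,J_i=j}(1-\mathbf 1\{A_i=a\}w_i)\mathbf 1_R(X_i)\Big|,$$
where $R$ ranges over leaves of depth at most $k$, including the whole cube. This linear program has cost $p^{O(k)}$. Let $W_{aj}$ be its value.

The weights $1/e_{aj}(X_i)$ are feasible and make the summands conditionally centered and bounded. The sub-Gaussian maximal inequality and Jensen's inequality give
$$\mathbb EW_{aj}\le K_k(n\log p/S)^{1/2}.\tag{10}$$

Use the fitted weights in (1). If each $\widehat\mu_{aj}$ is replaced by $\mu_{aj}$, the estimator is unbiased with variance at most $K/n$, because the weights use no outcomes. By (6), this replacement changes the estimate by at most
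$$\frac Kn\sum_{a,j}W_{aj}\|\widehat\mu_{aj}-\mu_{aj}\|_\infty .$$
The two factors in each term are independent. By (9) and (10), the expectation is at most $K_kS\log p/n=K_kr^2$. This proves (ii).

*Step 3: the lower bound.* Put $\gamma=2^{-k-1}$ and $b=\gamma r/32=2^{-k-6}r$. Suppose an estimator of cost $T\le p^{c_1k}$ has bias at most $b$. In Theorem 2, $L=(\log p)/1024$, and $r\ge p^{-1/2}$. Thus $Te^L/b\le p^{c_1k+1}$ for large $p$. We obtain a search routine at level $\gamma$ for the uniform law, with cost and inverse advantage at most $p^{K(c_1k+1)}$.

For $|\Gamma|=k$, the leaf $R=\{x:x_l=1\text{ for all }l\in\Gamma\}$ has $I_\Gamma[\mathbf 1_R]=\gamma$. Run the routine, estimate the imbalance of its output on fresh draws, and accept if the absolute estimate exceeds half the advantage.

With polynomially many draws in the inverse advantage, this test accepts each $I_\Gamma$ with probability at least $3/5$. Under uniformly random labels every feature has zero imbalance, so it accepts with probability at most $2/5$. Its cost is at most $p^{K'(c_1k+1)}$ for an absolute constant $K'$. Taking $c_1=c_*/(2K')$ and $k_0\ge2K'/c_*$ sufficiently large contradicts Assumption 4. ∎
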